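# Three segments suffice: the link diameter of the set of efficient weight vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto efficient weight vectors of an $n\times n$ pairwise comparison matrix form a union of up to $(n-1)!/2$ simplices, which is usually not convex. This paper asks how many line segments are needed to join two efficient vectors without leaving this set, and determines the worst case for every $n$. It is one for $n=3$, two for $n=4,5$, and three for all $n\ge6$. Moreover, every column of the matrix can be reached from every efficient vector along two segments. The efficient set is always star-shaped for $n\le4$, and this fails for every larger $n$.

**Keywords:** Pairwise comparison, Pareto optimality, Efficient weight vector, Link distance, Star-shaped set, Tournament

**MSC2020:** 05C20, 15B48, 52A30, 90B50

## 1 Introduction

A pairwise comparison matrix (PCM) records how many times each alternative is judged better than each other one (Saaty, 1977). Such judgments are rarely consistent, so the weights of the alternatives can only approximate them. A basic requirement on the weights is efficiency: no other weight vector should approximate some judgment better and none worse.

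Blanquero et al. (2006) characterized efficiency by the strong connectivity of a directed graph, and observed that the set of efficient vectors is connected.

Furtado and Johnson (2024) wrote this set as a union of at most $(n-1)!/2$ convex sets indexed by Hamiltonian cycles. They later used this description to study bounds on the weight ratios and rank reversals (Furtado and Johnson, 2025b, 2026).

The closest result to the present one is due to Furtado and Johnson (2025a, Theorem 20): any two efficient vectors are joined by a polygonal path of efficient vectors. Their proof is an induction on $n$ that subdivides the segments at each step, and it states no bound on their number.

Ábele-Nagy et al. (2025) proved that for $n=4$ the efficient set is a union of three tetrahedra whose cycle orientations can be fixed by reindexing. They also described how the edges and faces of the tetrahedra line up, and suggested the corresponding picture for larger matrices.

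This picture raises the question of how winding the union is. A convex combination of two efficient vectors can be inefficient, so a decision maker who moves from one to the other may have to change direction. How many changes are needed? Although the number of simplices grows factorially, we show that two changes always suffice. We also determine the exact worst case for each $n$.

Section 2 collects the definitions and known results. Section 3 proves the upper bounds and gives the extremal examples. Section 4 concludes. The case analysis for five alternatives is in Appendix A.

## 2 Preliminaries

**Definition 1 (PCM, efficient weight vector).** A positive $n\times n$ matrix $A=[a_{ij}]$ is a PCM if $a_{ji}=1/a_{ij}$ for all $i,j$. A positive vector $w$ is *efficient* if no positive $w'$ satisfies $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, with at least one strict inequality.

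**Definition 2 (BCC digraph).** The Blanquero–Carrizosa–Conde digraph $G(w)$ has vertices $1,\dots,n$. It has the arc $i\to j$, where $i\ne j$, if $w_i\ge a_{ij}w_j$.

Any two vertices are joined in at least one direction. Multiplying the defining inequalities shows that

$$a_{i_1i_2}a_{i_2i_3}\cdots a_{i_mi_1}\le1\quad\text{for every cycle } i_1\to\dots\to i_m\to i_1\text{ of }G(w).\tag{1}$$

A strongly connected digraph is called *strong*.

**Theorem 1 (Blanquero et al., 2006).** *A positive vector $w$ is efficient if and only if $G(w)$ is strong.*

**Theorem 2 (Tournaments).**

*(a) A strong digraph in which any two vertices are adjacent has a Hamiltonian cycle. For $n\ge3$, it therefore contains a strong spanning tournament (Camion, 1959; Bang-Jensen and Gutin, 2008).*

*(b) Each vertex of a strong tournament lies on a cycle of every length $3,\dots,n$ (Moon, 1966).*

*(c) In a tournament, a vertex of maximum in-degree is reached from every vertex in at most two steps (Landau, 1953).*

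**Definition 3 (Link distance).** An efficient vector $w$ *sees* $z$ if the whole segment between them is efficient. The *link distance* $d(w,w')$ is the smallest number of segments in a polygonal path of efficient vectors from $w$ to $w'$. The *link diameter* of $A$ is $\max_w\max_{w'}d(w,w')$, and its *link radius* is $\min_w\max_{w'}d(w,w')$.

The term comes from computational geometry (Suri, 1986). Diameter at most one means convexity, and radius at most one means star-shapedness.

**Remark 1 (Normalization at $k$).** Rescaling the endpoints of a segment does not affect visibility. Neither does the linear change of coordinates $w_i\mapsto w_i/a_{ik}$, $a_{ij}\mapsto a_{ij}a_{jk}/a_{ik}$, which preserves all BCC digraphs. For any chosen $k$, we may thus assume that column $k$ is $\mathbf 1=(1,\dots,1)^T$ and that every vector has $k$th coordinate $1$. Then $v\to k$ means $w_v\ge1$, and $k\to v$ means $w_v\le1$.

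When passing from $w$ to $z$, an arc of $G(w)$ is *retained* if it is also an arc of $G(z)$.

**Lemma 1.** *Let $w(t)=(1-t)w+tz$ for $0\le t\le1$.*

*(a) A retained arc belongs to every $G(w(t))$. In particular, $w$ sees $z$ if the retained arcs form a strong digraph.*

*(b) Let $v,i,j$ be distinct and $\theta\in[0,1]$. Suppose that $u_v=(1-\theta)a_{vi}u_i+\theta a_{vj}u_j$ holds for both $u=w$ and $u=z$. Then every $G(w(t))$ contains $i\to v\to j$ or $j\to v\to i$.*

*Proof.* The conditions are linear, so they hold along the segment. In (b), it follows that $w_v(t)$ lies between $a_{vi}w_i(t)$ and $a_{vj}w_j(t)$. ∎

Part (a) is Lemma 3 of Furtado and Johnson (2024). Part (b) applies their criterion for extending an efficient vector (2025a, Theorem 5) along a whole segment. It allows arcs to reverse on the way.

## 3 Results

**Theorem 3.** *Let $A$ be an $n\times n$ PCM.*

*(i) Every efficient vector is at link distance at most two from every column of $A$.*

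*(ii) Any two efficient vectors are at link distance at most three.*

*(iii) The largest link radius and link diameter among $n\times n$ PCMs are as follows.*

| $n$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| link radius | 1 | 1 | 2 | 2 |
| link diameter | 1 | 2 | 2 | 3 |

The upper bounds rest on two shortest-path forests. Normalize at $k$, let $w$ be efficient, and put
$$H=\{v:w_v>1\},\qquad L=\{v:w_v<1\}.$$

- The *depth* of $v\in H$ is the length of a shortest path in $G(w)$ from a vertex outside $H$ to $v$. Vertices of depth one are *roots*. Every other $v\in H$ is given a *parent* $p(v)\in H$ of depth one less, with $p(v)\to v$.
- The *depth* of $v\in L$ is the length of a shortest path from $v$ to a vertex outside $L$. Roots are defined as before. Every other $v\in L$ is given a parent $p(v)\in L$ of depth one less, with $v\to p(v)$.

These arcs form the *upper* and the *lower forest* of $w$.

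**Lemma 2.** *Let $u_0\to\dots\to u_m$, with $m\ge1$, be a path in one of the forests of $w$. If $G(z)$ contains the reversed path, then it contains the arc $u_m\to u_0$.*

*Proof.* Let $m\ge2$. The depths of $u_0$ and $u_m$ differ by $m$, so $u_0\to u_m$ is not an arc of $G(w)$. Hence $u_m\to u_0$ is. The reversed path in $G(z)$ and inequality (1) for $G(w)$ give
$$z_{u_0}/z_{u_m}\le a_{u_0u_1}\cdots a_{u_{m-1}u_m}\le a_{u_0u_m}.\qquad∎$$

If $v\in H$ has parent $p$, then $1<w_v\le a_{vp}w_p$. Define
$$\theta_v=\frac{w_v-1}{a_{vp}w_p-1}\in(0,1],\qquad g_v(s)=\max\{a_{vp}s,\ 1-\theta_v+\theta_va_{vp}s\}.$$
The function $g_v$ is an increasing bijection of $\mathbb R$ that maps positive numbers to positive numbers. Moreover,

$$z_v=g_v(z_p)\quad\text{implies that } v\to p\text{ is an arc of }G(z).\tag{2}$$

**Lemma 3.** *Let $B$ consist of the roots of $H$ and all vertices outside $H$. Then $w$ sees every $z$ with the following properties.*

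1. *For $v\in B$, the value $z_v$ lies in the closed interval between $w_v$ and $1$.*
2. *The arcs of the lower forest are retained.*
3. *For $v\notin B$, we have $z_v=\min\{g_v(z_{p(v)}),\mu_v\}$ for some $\mu_v\ge1$.*

*Proof.* Consider an arc $i\to j$ of $G(w)$ inside $B$ with $w_i\le1\le w_j$. It is retained, because $z_i\ge w_i$ and $z_j\le w_j$. This covers the following arcs:

- $k\to i$ for $i\notin H$, and $j\to k$ for $j\in B\setminus L$;
- the arcs entering $H$;
- the arcs leaving $L$, since their heads lie outside $H$ or are roots of $H$.

Together with the lower forest, they form a strong digraph on $B$.

Add the remaining vertices in order of depth. Let $v$ have parent $p$. If $a_{vp}z_p\ge1$, then $1\le z_v\le a_{vp}z_p$, so $p\to v\to k$ is retained. Otherwise $z_v=1-\theta_v+\theta_va_{vp}z_p$. The same equation holds for $w$, so Lemma 1(b) applies to $v,k,p$.

In both cases, at every point of the segment, $v$ has an arc from and an arc to the vertices already added. Strong connectivity is therefore preserved. ∎

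**Definition 4 (Reduced vector).** Under the normalization at $k$, a positive vector $c\le\mathbf1$ is *$k$-reduced* if every $v$ with $c_v<1$ has an arc $v\to r(v)$ in $G(c)$ to a vertex with $c_{r(v)}=1$.

**Lemma 4.** *For every $k$, every efficient $w$ sees a $k$-reduced vector.*

*Proof.* Put $c_v=1$ on $B\setminus L$. On the rest of $H$, in order of increasing depth, put $c_v=\min\{g_v(c_{p(v)}),1\}$. On $L$, in order of decreasing depth, put
$$c_v=\min\big(\{1\}\cup\{a_{vu}c_u: u\text{ is a child of }v\}\big).$$
The lower forest is retained by construction. Since $w_v\le a_{vu}w_u$ for each child $u$, induction gives $c_v\ge w_v$ on $L$. By Lemma 3, $w$ sees $c$.

Let $c_v<1$. If $v\in H$, climb to the nearest ancestor $r$ with $c_r=1$. By (2), $G(c)$ contains the reverse of the forest path from $r$ to $v$.

If $v\in L$, repeatedly descend to a child attaining the minimum, until a vertex $r$ with $c_r=1$ is reached. Again $G(c)$ contains the reverse of the forest path from $r$ to $v$.

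In both cases Lemma 2 gives $v\to r$. ∎

The next lemma is the main step. It shows that, for a suitable $k$, an arbitrary reduced vector can be reached along two segments.

**Lemma 5.** *Let $w$ be efficient, and suppose that every vertex reaches $k$ in at most two steps in $G(w)$. Then $d(w,c)\le2$ for every $k$-reduced vector $c$.*

*Proof.* Use the forests of $w$. By the assumption on $k$, every vertex of $L$ is a root, so the lower forest has no arcs. For $v\in H$, in order of decreasing depth, define
$$\lambda_v=\begin{cases}1&\text{if }c_v=1,\\ \max\big(\{c_v\}\cup\{g_u^{-1}(\lambda_u):u\text{ is a child of }v\}\big)&\text{if }c_v<1,\end{cases}$$
and put $\mu_v=\max\{1,\lambda_v\}$.

Clearly $\lambda_v\ge c_v$. By induction $\lambda_v\le w_v$, because $g_u(w_v)\ge a_{uv}w_v\ge w_u\ge\lambda_u$ for each child $u$. Set
$$z_v=\begin{cases}1&\text{if }v\notin H,\\ \mu_v&\text{if }v\text{ is a root of }H,\\ \min\{g_v(z_{p(v)}),\mu_v\}&\text{otherwise.}\end{cases}$$
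By Lemma 3, $w$ sees $z$. It remains to prove that $\Gamma=G(z)\cap G(c)$ is strong. Note that

$$c_v=1\quad\text{implies}\quad z_v\le1.\tag{3}$$

*Every vertex $v$ is reached from $k$ in $\Gamma$.* If $z_v\le1$, then $k\to v$ is in $\Gamma$. If $z_v>1$, then $v\in H$ and $c_v<z_v\le\lambda_v$.

Consider any $u\in H$ with $z_u\le\lambda_u$ and $\lambda_u>c_u$. It has a child $u'$ with
$$\lambda_{u'}=g_{u'}(\lambda_u)\ge g_{u'}(z_u),$$
and so $z_{u'}=g_{u'}(z_u)\le\lambda_{u'}$. Descending in this way from $v$, we reach a vertex $q$ with $z_q\le\lambda_q=c_q$.

By (2) and Lemma 2, $q\to v$ is in $G(z)$. It is also in $G(c)$, since $c_q\ge z_q$ and $c_v<z_v$. As $z_q\le1$, the path $k\to q\to v$ lies in $\Gamma$.

*Every vertex $v$ reaches $k$ in $\Gamma$.* If $z_v=c_v=1$, this is immediate. Suppose next that $z_v<c_v$. Then $v\in H$ and $z_v<\lambda_v$.

Any $u\in H$ with $z_u<\lambda_u$ has a parent $p$ and satisfies $z_u=g_u(z_p)$. If $c_p<1$, then $z_p<g_u^{-1}(\lambda_u)\le\lambda_p$. If $c_p=1$, then by (3) either $z_p<\lambda_p$ or $z_p=1$. Climbing from $v$, we therefore reach an ancestor $q$ with $z_q=c_q=1$.

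By (2) and Lemma 2, $v\to q$ is in $G(z)$. It is also in $G(c)$, since $c_v>z_v$ and $c_q=z_q$. Thus $v\to q\to k$ lies in $\Gamma$.

By (3), these two cases cover every vertex with $c_v=1$. In the remaining case $c_v<1$ and $z_v\ge c_v$. The arc $v\to r(v)$ of $G(c)$ then also belongs to $G(z)$, because $z_{r(v)}\le c_{r(v)}$ by (3). We have already shown that $r(v)$ reaches $k$. ∎

*Proof of Theorem 3(i) and (ii).* A $k$-reduced vector $c$ sees the column $\mathbf1$. Indeed, all arcs $k\to v$ are retained, as are the arcs $v\to k$ with $c_v=1$. The arcs $v\to r(v)$ are retained because $a_{v\,r(v)}\le c_v<1$. Lemma 4 now gives (i).

For (ii), let $w$ and $w'$ be efficient. Apply Theorem 2(c) to a spanning tournament of $G(w)$, obtaining a vertex $k$ as in Lemma 5. By Lemma 4, $w'$ sees a $k$-reduced vector $c$. By Lemma 5, $d(w,c)\le2$. ∎

We now turn to small matrices, beginning with the three tetrahedra.

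**Proposition 1.** *The efficient set of a $4\times4$ PCM is star-shaped about one of the columns.*

*Proof.* We use Ábele-Nagy et al. (2025, Propositions 1 and 2, Remark 5). After reindexing, the cycles $(1,2,3,4)$, $(1,4,2,3)$ and $(1,3,4,2)$ have products at most $1$. The efficient set is the union of the sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$ on which the respective cycles are present.

Normalize at $1$. The product of any two of $a_{23},a_{34},a_{42}$ is then at most $1$. After a cyclic permutation of $2,3,4$, we may assume that $a_{34}$ is the largest of the three, so that $a_{23},a_{42}\le1$. If $a_{34}\le1$, the first column lies in all three tetrahedra.

Let $a_{34}>1$, and let $z=(1,1,a_{32},a_{42})^T$ be the second column. Then $G(z)$ contains all arcs at vertex $2$, as well as $3\to1$, $1\to4$ and $3\to4$. In particular, $z\in\mathcal T_2$.

- If $w\in\mathcal T_1$, then $w_2\le1\le w_4\le w_3$. So $G(w)$ and $G(z)$ share $1\to2\to3\to1$ and $3\to4\to2$.
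- If $w\in\mathcal T_3$, then $w_4\le w_3\le1\le w_2$. So they share $2\to3\to4\to2$ and $2\to1\to4$.

In each case $w$ sees $z$ by Lemma 1(a). ∎

**Proposition 2.** *Any two efficient vectors of a $5\times5$ PCM are at link distance at most two.*

The proof is in Appendix A. The lower bounds follow from a local observation. Call an arc $i\to j$ of $G(w)$ *critical* if $w_i=a_{ij}w_j$ and it is the only arc leaving $i$ or the only arc entering $j$.

**Lemma 6.** *If $w$ sees $z$, then every critical arc of $G(w)$ is retained.*

*Proof.* Otherwise the arc is absent at every point of the segment except $w$. Arcs absent at $w$ stay absent near $w$. Thus, near $w$, either no arc leaves $i$ or no arc enters $j$. ∎

**Example 1 (Five alternatives, not star-shaped).** Let
$$A=\begin{pmatrix}1&2&1&8&1/4\\1/2&1&1&1&1\\1&1&1&1/8&2\\1/8&1&8&1&8\\4&1&1/2&1/8&1\end{pmatrix}.$$
The following vectors are efficient.

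| vector | Hamiltonian cycle | critical arc |
|---|---|---|
| $(4,2,1,1,1)$ | $(1,2,5,3,4)$ | $1\to2$, the only arc entering $2$ |
| $(4,1,1,2,2)$ | $(2,3,4,1,5)$ | $2\to3$, the only arc leaving $2$ |
| $(1,2,1,16,2)$ | $(3,1,5,4,2)$ | $3\to1$, the only arc leaving $3$ |

A vector seen from all three would have the cycle $1\to2\to3\to1$ in its digraph. This contradicts (1), since $a_{12}a_{23}a_{31}=2$.

**Example 2 (Three segments are needed).** Fix $\tau>1$ and let $a_{ij}=\tau^{b_{ij}}$, where
$$[b_{ij}]=\begin{pmatrix}0&0&1&3&1&1\\0&0&4&1&0&0\\-1&-4&0&0&-5&0\\-3&-1&0&0&-1&-1\\-1&0&5&1&0&0\\-1&0&0&1&0&0\end{pmatrix}.$$
Take $w=\mathbf1$ and $w'=(\tau^7,\tau^4,1,\tau^4,\tau^5,\tau^5)^T$. Their digraphs contain the Hamiltonian cycles $(1,2,6,3,4,5)$ and $(1,6,2,3,5,4)$, respectively.

In $G(w)$, the only arc leaving $1$ is $1\to2$, and the only arc entering $4$ is $3\to4$. In $G(w')$, the only arc leaving $2$ is $2\to3$, and the only arc entering $1$ is $4\to1$. All four arcs hold with equality, so they are critical.

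A vector seen from both $w$ and $w'$ would have the cycle $1\to2\to3\to4\to1$ in its digraph. The product along this cycle is $\tau>1$, contradicting (1). Hence $d(w,w')=3$.

For $n>6$, add copies of alternative $6$ with the same weights and with mutual comparisons equal to $1$. The copies can be inserted next to $6$ in both Hamiltonian cycles, and the four arcs remain critical.

*Proof of Theorem 3(iii).* For $n=3$, an inconsistent matrix has a triangle as its efficient set. For $n=4$, Proposition 1 gives the upper bounds, and the efficient set need not be convex (Furtado and Johnson, 2024, Example 20). For $n=5$, combine part (i), Proposition 2 and Example 1. For $n\ge6$, combine parts (i) and (ii) with Example 2, noting that diameter three excludes radius one. ∎

**Remark 2.** Letting $\tau\to1$ in Example 2 shows that three segments can be necessary arbitrarily close to consistency.

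The example is also stable. The vectors $w$ and $w'$ fit $A$ exactly on the spanning trees $\{12,26,63,34,25\}$ and $\{23,35,54,41,56\}$, respectively. Recomputing them from these trees keeps them efficient and keeps the four arcs critical for every nearby PCM. In particular, diameter three occurs for matrices without any consistent cycle.

**Remark 3.** Theorem 3 also holds if segments are replaced by the curves of weighted geometric means $(w_i^{1-t}z_i^t)_i$. Lemma 1 then holds in logarithmic coordinates. In the proofs, take $\theta_v=\log w_v/\log(a_{vp}w_p)$ and $g_v(s)=\max\{a_{vp}s,(a_{vp}s)^{\theta_v}\}$ for $s>0$. For $n=4$, non-convexity is shown by $a_{1j}=1$, $a_{23}=a_{34}=a_{42}=1/2$: the vectors $(1,1,2,2)$ and $(1,2,1,2)$ are efficient, and their geometric mean is not.

## 4 Conclusion and further research

The worst-case link radius and link diameter of the efficient set have been determined for every number of alternatives. Three tetrahedra always form a star-shaped set. For five alternatives star-shapedness can fail, but any two efficient vectors still see a common one. From six alternatives on, three segments may be needed, and they always suffice.

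The construction is explicit. The two intermediate vectors are obtained from breadth-first searches and recursions on forests, using $O(n^2)$ arithmetic operations.

Lemma 2 relies on every pair of alternatives being compared, so the link diameter for incomplete matrices remains open. A single segment may also cross many Hamiltonian simplices. It would be interesting to know how many simplices are needed in a chain, with consecutive members intersecting, that joins two given efficient vectors.

## Appendix A

This appendix proves Proposition 2. Vectors are written by their logarithms, and $b_{ij}=\log a_{ij}$, so $i\to j$ means $z_i-z_j\ge b_{ij}$. Segments keep their original meaning.

Let $x$ and $y$ be efficient, and choose strong spanning tournaments $T_x\subseteq G(x)$ and $T_y\subseteq G(y)$. We construct a vector $z$ seen from both.

**Step 1: hubs.** Call a vertex a *hub* if it lies on a 3-cycle with each other vertex. Every strong tournament on five vertices has a hub.

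Indeed, by Theorem 2(b) it has a 4-cycle. Its vertices can be labelled so that the arcs among them are $1\to2\to3\to4$, $3\to1$, $4\to2$ and $4\to1$. It suffices to find a 3-cycle through the fifth vertex $e$ and one of $2,3$.

The vertex $e$ lies on some 3-cycle. If that cycle avoids $2$ and $3$, it is $e\to4\to1\to e$. Then one of $(e,4,2)$, $(e,3,1)$ and $(e,2,3)$ is a 3-cycle.

Normalize at a hub $k$ of $T_x$. In either tournament, call $j$ *low* if $k\to j$ and *high* if $j\to k$. An arc from a low to a high vertex is *basic*, and so are its endpoints. A basic arc $i\to j$ has $b_{ij}\le0$. In $T_x$, all four vertices other than $k$ are basic.

We use two rules.

**(B) Box rule.** If each $z_j$ lies between $x_j$ and $0$, then the basic arcs and the arcs at $k$ of $T_x$ are retained, so $x$ sees $z$.

One coordinate $z_p\ge0$ may be exempted, provided that the basic arcs entering $p$ are retained, and so is at least one arc $j\to p$ of $T_x$ with $j\ne k$. In that case only $k\to p$ can be lost, and $j$ is reached from $k$ without passing through $p$.

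**(A) Attachment rule.** Let $i\to j\to k$ in $T_y$. Suppose that $z$ has been defined on a set containing $i$ and $k$, on which the digraphs along the segment from $y$ are strong. By Lemma 1, we can add $j$ to this set with a value satisfying
$$\min\{0,z_i-b_{ij}\}\le z_j\le0.$$
We say that $j$ is *attached* to $i$.

Both rules remain valid when all arcs and signs are reversed, so we may use this symmetry.

**Step 2: the shape of $T_y$.** If all four vertices are basic in $T_y$, both vectors see $0$. Otherwise, up to reversal, some high vertex of $T_y$ is not basic. By strong connectivity, some such vertex $v$ has an arc from a basic high vertex $p$.

Let $l\to p$ be a basic arc, and let $m$ be the fifth vertex. There are four cases.

- **(S1)** $m$ is basic.
- **(S2)** $m$ is high and not basic, and $p\to m$. Exchanging $m$ and $v$ if necessary, assume $b_{pm}\le b_{pv}$.
- **(S3)** $m$ is high and not basic, and $m\to p$, so that $v\to m$. Then $T_y$ is the *chain* $(k,l,p,v,m)$: each vertex has an arc to the next, and all other arcs point backwards.
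- **(S4)** $m$ is low and not basic, so that $m\to l$. Then $T_y$ is a *book*: it has the *spine* $l\to p$, and $p\to j\to l$ for every other $j$. Its only vertex of out-degree two is $k$.

Call $k$ *bad* for $T_y$ if, up to reversal, (S4) holds or (S3) holds with $b_{vm}>0$. Write $\beta=b_{pv}$ and $\alpha=b_{pm}$. Then $\beta\le y_p\le b_{pl}$.

**Step 3: $k$ is not bad.** Put $\delta=-\infty$ in (S1), $\delta=\alpha$ in (S2), and $\delta=\beta+b_{vm}$ in (S3). Then $\delta\le\min\{\alpha,\beta\}$, using (1) in the last case.

For $0\le s\le\max\{0,\beta\}$, define $z(s)$ as follows. Put $z_p=s$ and $z_l=0$, and attach $v$ to $p$. Put $z_m=0$ in (S1), attach $m$ to $p$ in (S2), and attach $m$ to $v$ in (S3). Then $y$ sees $z(s)$, the arc $l\to p$ is in $G(z(s))$, and
$$\min\{0,s-\beta\}\le z_v\le0,\qquad\min\{0,s-\delta\}\le z_m\le0.$$
If $\beta\le0$, then $z(0)=0$ and we are done. Let $\beta>0$.

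*Case 1: $p\to v$ in $T_x$.* Then $x_v\le x_p-\beta$. Put $s_0=\min\{\beta,\max\{0,x_p\}\}$.

If $s_0\ge\delta$, or if $p\to m$ in $T_x$, then $z(s_0)$ lies in the box of (B). Otherwise $m\to p$ in $T_x$ and $x_p\le s_0<\delta$. Then $z(\delta)$ has $z_m=0$ and $z_v\ge x_v$, and it retains $m\to p$. So (B) applies with $p$ exempted.

*Case 2: $v\to p$ in $T_x$.* Rule (B) applies to $z(\beta)$ with $p$ exempted, unless $m\to p$ is basic in $T_x$ and $\alpha<\beta$. In that event $0\le x_p\le\alpha$, and we take $z=z(\alpha)$, for which $z_m=0$.

The following arcs of $T_x$ are retained:

- the cycle $k\to m\to p\to k$ and the arc $v\to p$;
- the arcs at $k$, except possibly $v\to k$;
- the basic arcs, except possibly $v\to l$.

These form a strong digraph unless $v\to l$ is basic in $T_x$.

If it is basic, then $b_{vl}\le0$. Replace $z_l$ by $\min\{0,z_v-b_{vl}\}$, which is at least $\alpha-\beta$. Now $v\to l$ is retained. The arc $l\to p$ lies in both $G(x)$ and $G(z)$, because $x_p-x_l$ and $z_p-z_l$ are at most $\beta\le b_{pl}$. Hence $x$ sees the modified $z$.

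From $y$, the cycle $k\to l\to p\to k$ is still retained, and the attachments are unaffected. It remains to check $m$ in (S1). If $m$ is low in $T_y$, then $k\to m\to p$ is retained. If $m$ is high and $p\to m$, then $p\to m\to k$ is retained. Otherwise $T_y$ has $m\to p$ and $l\to m$, so
$$b_{ml}\ge y_m\ge y_p-\alpha\ge\beta-\alpha\ge-z_l,$$
and $l\to m\to k$ is retained. Thus $y$ sees $z$ as well.

**Step 4: the remaining pairs.** By Step 3, we may assume that every hub of either tournament is bad for the other. Then each of the two is a chain or a book.

The only hub of a chain is its middle vertex, and its bad vertices are among its two ends. A book has two hubs on its spine and at most one bad vertex. So the two tournaments are not both books.

Up to exchange and reversal, $T_y$ is the chain $(k,l,p,v,m)$ with $\gamma=b_{vm}>0$. Moreover, $T_x$ is either a book whose spine joins $k$ and $m$, or a chain with middle vertex $k$ and with $p$ as an end. By (1), $\beta+\gamma\le b_{pm}$. Since $\gamma>0$, the arc $v\to m$ is not basic in $T_x$.

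Define two vectors.

- The vector $z^*$ has $z_l=z_m=0$, $z_v=\gamma$ and $z_p=\max\{0,\beta+\gamma\}$. It retains $k\to l\to p\to v\to m\to k$ from $y$. Its digraph also contains $m\to v$, and it contains $v\to p$ and $m\to p$ if $z_p>0$.
- The vector $z^\circ$ has $z_l=z_v=0$ and $z_p=\beta$, with $m$ attached to $v$, so that $-\gamma\le z_m\le0$. It retains $k\to l\to p\to v\to k$ from $y$. Its digraph also contains $v\to p$ and $m\to p$.

Thus $y$ sees both. Note that $z^*$ retains every basic arc of $T_x$ whose head is not $v$.

If $T_x$ is a book, its spine is $k\to m$, since otherwise $v\to m$ would be basic. Then $z^*$ retains $k\to m\to j\to k$ for $j=l,p,v$, and we are done.

Finally, let $T_x$ be the chain $(1,2,3,4,5)$, with $k=3$ and $p\in\{1,5\}$. Its basic arcs are $1\to2$, $4\to2$ and $4\to5$. The table lists all possibilities.

| $p$ | $(v,m)$ | vector | retained arcs of $T_x$ |
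|---|---|---|---|
| 1 | $(2,4),(2,5)$ | $z^*$ | $3\to4\to5\to3$ and $m\to2\to3$ |
| 1 | $(5,4),(5,2)$ | $z^*$ | $3\to4\to2\to3$ and $4\to5\to3$ |
| 5 | $(1,4)$ | $z^*$ | $3\to4\to5\to3$ and $4\to1\to2\to3$ |
| 5 | $(2,1)$ | $z^*$ | $3\to4\to5\to3$ and $3\to1\to2\to3$ |
| 5 | $(4,1)$ | $z^\circ$ | $3\to4\to5\to3$ and $3\to1\to2\to3$ |
| 5 | $(2,4)$ | $z^\circ$ | $3\to1\to2\to3$ and $3\to4\to5\to2$ |

For $(v,m)=(5,2)$, the arc $4\to5$ is retained because $x_5\ge x_2+\gamma\ge z_5$. For $(v,m)=(4,1)$, use $x_1\le x_4-\gamma\le z_1$ and $z_5=b_{54}\ge0$.

In the first two rows, vertex $1$ retains $1\to2$. It also retains $3\to1$ if $z_1=0$, and otherwise an arc from a vertex of $\{v,m\}\cap\{4,5\}$.

In every row the retained digraph is strong, so $x$ sees the chosen vector. ∎
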